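# Sharpness of Minima in Deep Matrix Factorization Beyond Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue of the Hessian decides whether a minimum is linearly stable for gradient descent. Kamber and Parhi (2025) computed it at every minimizer of deep matrix factorization, provided that the layers are wide enough to fit the target exactly. We remove this proviso. For any depth, any widths and any twice continuously differentiable loss, with or without weight decay, we obtain the Hessian spectrum at every local minimizer from one explicit matrix. Its order is the number of entries of the end-to-end map, and a Galois group computation shows that this order cannot be lowered in general. We determine exactly which architectures preserve the formula of Kamber and Parhi. In the others, the true sharpness lies between $2/3$ and $2$ times their expression, and both constants are optimal. Finally, for networks with a bottleneck and any positive definite input covariance, we determine the least sharpness of a minimizer up to an optimal factor, which is $1+O(L^{-2})$ at depth $L$.

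## 1 Introduction

A deep network usually has a continuum of minimizers, and gradient descent (GD) does not treat them equally. With step size $\eta$, a minimizer is linearly stable only if its *sharpness*, the largest eigenvalue of the Hessian, is at most $2/\eta$ (Wu et al., 2018). Training often takes place at this threshold (Cohen et al., 2021). Exact expressions for the sharpness therefore tell us which solutions are available to GD.

Linear networks are the main deep models for which such expressions exist. For the loss $\|M-W_L\cdots W_1\|_F^2$, Mulayoff and Michaeli (2020) found the sharpness of the flattest minima. Kamber and Parhi (2025) then proved that every factorization of $M$ has sharpness

$$2\,\sigma_{\max}\Big(\sum_{i=1}^L B_i^\top B_i\otimes A_iA_i^\top\Big),\qquad A_i=W_L\cdots W_{i+1},\quad B_i=W_{i-1}\cdots W_1. \tag{1}$$

Their proof needs the residual to vanish, so that the Hessian equals its Gauss–Newton part, and they list this as a limitation. The residual does not vanish when a hidden layer is narrower than the rank of the target, or when weight decay is used. Table 1 shows the special cases that have been treated since.

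**Table 1.** Exact expressions for the sharpness of linear networks.

| Work | Depth | Setting | Points |
|---|---|---|---|
| Mulayoff and Michaeli (2020) | $L$ | squared loss, white inputs, no bottleneck | flat minima |
| Kamber and Parhi (2025) | $L$ | squared loss, white inputs, no bottleneck | global minima |
| Fang et al. (2026) | $L$ | squared loss, any inputs, no bottleneck | global minima |
| Castin et al. (2026) | $2$ | squared loss, white inputs, bottleneck | global minima |
| Kamber and Parhi (2026) | $L$ | squared loss, scalar factors, weight decay | global minima |
| Ladewig et al. (2026) | $L$ | squared loss, aligned covariances, weight decay | critical points |
| Theorem 3.1 (this paper) | $L$ | any $C^2$ loss, any widths, weight decay $\beta\ge0$ | second-order critical points |

This leaves the following question.

> *Is there an exact expression for the sharpness of every minimum of a deep linear network, with no assumption on the widths, the data or the loss?*

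Theorem 3.1 gives such an expression. It uses a matrix of the same order as the one in (1), and it reduces to (1) when the target is fitted exactly.

### 1.1 Contributions

Besides the general formula, we prove the following.

- When the target cannot be fitted, (1) holds at all global minimizers **if and only if** the first and last hidden layers are both narrowest layers (Theorem 3.3).
- Without weight decay, the ratio of the sharpness to its Gauss–Newton approximation lies in $[1/2,2]$ at local minima of convex losses, and in $[2/3,2]$ at global minima of least squares. These intervals are optimal (Theorem 3.4).
- From depth three on, the sharpness cannot in general be computed by radicals and smaller eigenvalue problems (Theorem 3.5).
- The least sharpness of a network with a bottleneck is given by the formula of Fang et al. (2026), applied to the reduced-rank fit, up to an optimal factor $1+O(L^{-2})$ (Theorem 4.1).

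### 1.2 Related Work

**Hessian Spectra.** The closest result with a bottleneck is that of Castin et al. (2026, Proposition 2.6), who show that (1) remains valid at depth two. The closest result with weight decay is that of Ladewig et al. (2026), who derive complete spectra for the squared loss when the input and cross covariances are aligned. They also separate the flat, balancing and end-to-end directions that appear in Appendix B.1. Ghosh et al. (2025) treat balanced minima. Deng et al. (2026) and Singh et al. (2026) study how the spectrum depends on depth and data.

**Flat Minima.** Marion and Chizat (2024) bound the least sharpness for one output, and Josz (2025) describes the flat minima at depth two. Fang et al. (2026) find the least sharpness for every input covariance, assuming that no hidden width is below the rank of the least-squares solution.

**Geometry of Linear Networks.** The operator $\mathcal K$ below is the preconditioner of the end-to-end dynamics (Arora et al., 2018). The operator $\mathcal C$ is the curvature term in the Riemannian Hessian on fixed-rank matrices (Vandereycken, 2013; Absil et al., 2013). When the product has maximal rank, the product map is a submersion onto that manifold (Trager et al., 2020), and the unregularized case of Theorem 3.1 can also be derived from this by the chain rule. That argument fails at lower rank. We use Lemma B.1 instead, which adapts to arbitrary losses the *tightened* critical points that Achour et al. (2024) introduced for the squared loss.

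## 2 Notation and Problem Setup

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\sigma_j$ for the $j$th largest singular value, and $P^+$ for the pseudoinverse. For a self-adjoint operator $\mathcal A$ we put $\mathcal A[x]=\langle x,\mathcal Ax\rangle$.

Let $L\ge2$, let $W_i\in\mathbb R^{d_i\times d_{i-1}}$, and let $w=(W_1,\dots,W_L)$. The widths are arbitrary, and $r=\min_{0\le i\le L}d_i$. Put $W_{i:k}=W_i\cdots W_k$, where an empty product is the identity, and

$$P=W_{L:1},\qquad A_i=W_{L:i+1},\qquad B_i=W_{i-1:1}.$$

For a $C^2$ function $\ell:\mathbb R^{d_L\times d_0}\to\mathbb R$ and $\beta\ge0$, the objective is

$$\mathcal L(w)=\ell(P)+\frac\beta2\sum_{i=1}^L\|W_i\|^2 . \tag{2}$$

We write $\mathcal H=\nabla^2\mathcal L(w)$, $G=\nabla\ell(P)$ and $\ell''=\nabla^2\ell(P)$.

**Definition 2.1.** A point $w$ is *second-order critical* if $\nabla\mathcal L(w)=0$ and $\mathcal H\succeq0$.

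Every local minimizer is second-order critical. The derivative of $w\mapsto P$ and its Gram operator $\mathcal K=\mathcal J\mathcal J^*$ are

$$\mathcal J\Delta=\sum_{i=1}^LA_i\Delta_iB_i,\qquad \mathcal KE=\sum_{i=1}^LA_iA_i^\top E\,B_i^\top B_i .$$

The matrix of $\mathcal K$ is the sum of Kronecker products in (1). The *Gauss–Newton sharpness* is $\lambda_{\rm GN}=\lambda_{\max}(\mathcal J^*\ell''\mathcal J)$. For $\ell(P)=\|M-P\|^2$ it equals (1).

### 2.1 Deep Linear Neural Network Training

Up to an additive constant, least squares with input covariance $\Sigma_x$ is the loss

$$\ell(P)=\|(M-P)X\|^2,\qquad X=\Sigma_x^{1/2}, \tag{3}$$

where $M$ is an unconstrained solution. Deep matrix factorization is the case $X=I$. Let $\mu_j=\sigma_j(MX)$, extended by zeros, and put

$$\rho=\mu_{r+1}/\mu_r,\qquad \gamma=\mu_{r+1}/\mu_1,$$

with $\rho=\gamma=0$ if $\mu_{r+1}=0$. Thus $0\le\gamma\le\rho\le1$. We say that there is a *bottleneck* if $\mu_{r+1}>0$. For $\beta=0$, a point is a global minimizer exactly when $\hat Y=PX$ is a best approximation of $MX$ of rank at most $r$.

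## 3 General Deep Matrix Factorization

Let $P=U\Sigma V^\top$ be a compact singular value decomposition (SVD). Put $P^{[t]}=U\Sigma^tV^\top$, which is zero if $P=0$, and $G_\perp=(I-UU^\top)G(I-VV^\top)$. Define three operators on $\mathbb R^{d_L\times d_0}$:

$$\mathcal CE=G_\perp E^\top P^{[-1]}+P^{[-1]}E^\top G_\perp,\qquad \mathcal SE=\sum_{j=1}^{L-1}P^{[1-2j/L]}E^\top P^{[2j/L-1]},$$

$$\mathcal T=\mathcal K(\ell''+\mathcal C)+\beta(\mathcal I-\mathcal S). \tag{4}$$

**Theorem 3.1.** *Let $w$ be a second-order critical point of (2). The eigenvalues of $\mathcal T$ are real, and $\mathcal H$ and $\mathcal T$ have the same eigenvalues in $(2\beta,\infty)$, with the same multiplicities. If $\beta=0$ or $P\neq0$, then*

$$\lambda_{\max}\big(\nabla^2\mathcal L(w)\big)=\max\{\lambda_{\max}(\mathcal T),\,2\beta\}.$$

The proof is in Appendix B.1. It establishes the identity $\mathcal J\mathcal H=\mathcal T\mathcal J$ and lists all the remaining eigenvalues of $\mathcal H$, which also covers the case $\beta>0$, $P=0$. For the objective of Kamber and Parhi, the theorem reads as follows.

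**Corollary 3.2.** *Let $\ell(P)=\|M-P\|^2$ and $\beta=0$. For any widths, at any minimizer, with $R=M-P$,*

$$\lambda_{\max}(\mathcal H)=2\lambda_{\max}\Big[\Big(\sum_{i=1}^LB_i^\top B_i\otimes A_iA_i^\top\Big)\Big(I-\big(P^+\otimes R+R^\top\otimes (P^+)^\top\big)\mathsf C\Big)\Big],$$

*where $\mathsf C$ is the permutation matrix with $\mathsf C\operatorname{vec}E=\operatorname{vec}E^\top$.*

*Proof.* Here $\ell''=2\mathcal I$, and $G_\perp=G=-2R$ by (10) below. Vectorize (4). ∎

Setting $R=0$ recovers (1). A nonzero residual sometimes leaves the top eigenvalue unchanged, and the next result says when.

**Theorem 3.3.** *In the setting of Corollary 3.2, the sharpness equals (1) at every global minimizer if and only if $\operatorname{rank}M\le r$ or $d_1=d_{L-1}=r$.*

At depth two one of these conditions always holds, which recovers the result of Castin et al. (2026). When (1) fails, the error factor is bounded independently of the depth.

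**Theorem 3.4.** *Let $\beta=0$.*

*(a) If $\ell$ is convex, every second-order critical point satisfies $\tfrac12\lambda_{\rm GN}\le\lambda_{\max}(\mathcal H)\le2\lambda_{\rm GN}$.*

*(b) For the loss (3), every global minimizer satisfies*

$$\frac{1+\rho}{1+2\rho}\,\lambda_{\rm GN}\le\lambda_{\max}(\mathcal H)\le(1+\rho)\,\lambda_{\rm GN}.$$

*For every $L\ge4$ and $\rho\in[0,1]$, none of the four constants can be improved. In (b) this is already so for $X=I$.*

At depth two, (1) simplifies to $2\sigma_1(W_1)^2+2\sigma_1(W_2)^2$. One might hope for a similar simplification at greater depth. There is none, even with zero residual.

**Theorem 3.5.** *Let $L\ge3$ and $n=d_0d_L\ge5$, and let all hidden widths be at least $\max\{d_0,d_L\}$. Given weights $w$, take $M=W_{L:1}$ in Corollary 3.2. Among integer weights with entries in $[-h,h]$, the proportion with the following properties tends to $1$ as $h\to\infty$.*

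*(a) The sharpness at $w$ has degree $n$ over $\mathbb Q$, and its minimal polynomial has Galois group $S_n$.*

*(b) The sharpness cannot be obtained from the weights in finitely many steps, each of which is an arithmetic operation, a radical, or taking an eigenvalue of a matrix of order less than $n$.*

In particular, if all widths equal $d\ge3$, no formula built from arithmetic, radicals and SVDs of $d\times d$ matrices gives the sharpness. Theorems 3.3–3.5 are proved in Appendices B.2–B.4.

## 4 Flatness

We now ask how flat a minimizer can be. Consider (3) with $\beta=0$, $X\succ0$ and $M\ne0$. Fix a best approximation $\hat Y$ of $MX$ of rank at most $r$. It is unique unless $\rho=1$. Let $\Lambda_{\min}$ be the infimum of the sharpness over all $w$ with $PX=\hat Y$, and put

$$\Lambda_0=2L\max_{\|v\|=1}\|Xv\|^{2/L}\|\hat Yv\|^{2-2/L}=2\min_{u>0}\lambda_{\max}\big(uX^2+(L-1)u^{-1/(L-1)}\hat Y^\top\hat Y\big). \tag{5}$$

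Fang et al. (2026, Theorem 1) prove that these two expressions agree for all $X\succ0$ and $\hat Y\ne0$, and that $\Lambda_{\min}=\Lambda_0$ when there is no bottleneck. To treat bottlenecks, define $c_L(\gamma)>0$, with the convention $0^0=1$, by

$$c_L(\gamma)^L=\inf_{0<z<1}\ \frac{(L-2)^{L-2}}{(L-1)^{L-1}(1-z)^{L-2}}\Big(\frac1z+\frac{\gamma^2}{1-z}\Big). \tag{6}$$

Then $c_2(\gamma)=1+\gamma$. For $L\ge3$, the choice $z=1/(L-1)$ gives

$$c_L(\gamma)\le\Big(1+\frac{\gamma^2}{L-2}\Big)^{1/L}\le1+\frac{\gamma^2}{L(L-2)} .$$

**Theorem 4.1.** *For all widths, $\Lambda_0\le\Lambda_{\min}\le c_L(\gamma)\Lambda_0$. Both bounds are optimal for every $L\ge2$ and $\gamma\in(0,1]$.*

The proof is in Appendix C. Since $c_L(\gamma)>1$ for $\gamma>0$, the residual can make all minimizers sharper than $\Lambda_0$. With white inputs this does not happen, and the flatness criterion of Kamber and Parhi (2025) remains valid.

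**Corollary 4.2.** *Let $X=I$. For all widths, the least sharpness of a global minimizer is $\Lambda_0=2L\sigma_1(M)^{2-2/L}$. It is attained at every global minimizer with $\sigma_1(A_k)\sigma_1(B_k)=\sigma_1(M)^{1-1/L}$ for all $k$.*

*Proof.* Theorem 4.1 gives the lower bound. At a minimizer, $\Delta\mapsto\mathcal H[\Delta]^{1/2}$ is a seminorm. On directions supported in layer $k$ it equals $\sqrt2\|A_k\Delta_kB_k\|$. The triangle and Cauchy–Schwarz inequalities give $\lambda_{\max}(\mathcal H)\le2\sum_k\sigma_1(A_k)^2\sigma_1(B_k)^2$, which proves the criterion. A minimizer that splits each singular value of $P$ equally among the layers satisfies it. ∎

## 5 Discussion

**The Residual Can Reverse a Stability Prediction.** Take $M=I_2$, widths $(2,2,1,2,2)$, and the global minimizer

$$W_1=W_4=\operatorname{diag}(1,\sqrt3),\qquad W_2=W_3^\top=(1,\ 0).$$

Expression (1) equals $8$, the least sharpness allowed by Corollary 4.2. Corollary 3.2 gives the true value $16$. So this point looks flat to the Gauss–Newton approximation, although it is unstable for every step size above $1/8$.

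**The Second-Order Condition Is Needed.** Take $L=3$, $\beta=0$, $\ell(P)=\|M-P\|^2$ and $W_1=W_3=0$. This point is critical and has $\mathcal T=0$. However, $\mathcal H[\Delta]=-4\langle M,\Delta_3W_2\Delta_1\rangle$ has top eigenvalue $2\sigma_1(M)\sigma_1(W_2)$. At strict saddles, the sharpness is therefore not determined by $\ell$, $P$ and $\mathcal K$.

**Limitations.** The networks are linear, and all layers share one weight decay parameter. Theorem 4.1 gives optimal bounds on $\Lambda_{\min}$, but not its exact value for each instance. Theorem 3.5 concerns exact formulas and does not obstruct numerical approximation.

## 6 Conclusion

The sharpness of any local minimum of a deep linear network is given by an explicit eigenvalue problem of order $d_0d_L$, and this order is optimal in general. Without weight decay and for convex losses, the residual changes the sharpness of a given minimum by at most a factor of two. For least squares, it changes the least sharpness over all minima by a factor of only $1+O(L^{-2})$. The exact least sharpness for general inputs with a bottleneck remains open.

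## A Matrix Calculus Background

Expanding the product along the line $w+t\Delta$ gives

$$\nabla_{W_i}\mathcal L=A_i^\top GB_i^\top+\beta W_i,\qquad \mathcal H=\mathcal J^*\ell''\mathcal J+\mathcal F+\beta\mathcal I, \tag{7}$$

where $\mathcal F$ is the Hessian of $w\mapsto\langle G,W_{L:1}\rangle$ with $G$ held fixed:

$$\mathcal F[\Delta]=2\sum_{k<i}\langle G,\,A_i\Delta_iW_{i-1:k+1}\Delta_kB_k\rangle. \tag{8}$$

Since $P^{[-1]}=(P^+)^\top$, the operator $\mathcal C$ is self-adjoint, with $\mathcal C[E]=2\langle G_\perp,EP^+E\rangle$.

Now consider a global minimizer for the loss (3), with $\beta=0$ and $\mu_{r+1}>0$. Put $\hat Y=PX$ and $R=MX-\hat Y$. By the Eckart–Young theorem, $\hat Y$ has rank $r$ and

$$R^\top\hat Y=0,\qquad \hat YR^\top=0,\qquad \sigma_1(R)=\mu_{r+1},\qquad \sigma_1(\hat Y^+)=1/\mu_r .$$

As $r<\min\{d_0,d_L\}$, some hidden layer $b$ has $d_b=r$. For a direction $\Delta$, put

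$$x=\sum_{i>b}A_i\Delta_iB_iX,\qquad y=\sum_{i\le b}A_i\Delta_iB_iX,\qquad F=x+y=(\mathcal J\Delta)X.$$

**Lemma A.1.** *The rows of $x$ lie in the row space of $\hat Y$, the columns of $y$ lie in its column space, and*

$$\tfrac12\mathcal H[\Delta]=\|F\|^2-2\langle R,x\hat Y^+y\rangle=\|F\|^2-2\langle R,F\hat Y^+F\rangle. \tag{9}$$

*Proof.* Put $A=A_b$ and $B=B_{b+1}X$. Then $\hat Y=AB$ is a full-rank factorization. So $A$ has the column space of $\hat Y$, $B$ has its row space, and $B\hat Y^+A=I_r$.

Denote derivatives along $w+t\Delta$ by dots. Then $x=\dot AB$, $y=A\dot B$, and

$$\tfrac12\mathcal H[\Delta]=\|F\|^2-\langle R,\ddot AB+2\dot A\dot B+A\ddot B\rangle.$$

The terms with $\ddot A$ and $\ddot B$ vanish because $BR^\top=0$ and $R^\top A=0$. Also $\dot A\dot B=x\hat Y^+y$. The second equality in (9) follows from $R^\top y=0$ and $xR^\top=0$. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

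We will prove three facts.

1. $\mathcal J\mathcal H=\mathcal T\mathcal J$.
2. The range of $\mathcal T-\beta\mathcal I$ lies in the range of $\mathcal J$.
3. The eigenvalues of $\mathcal H$ on $\ker\mathcal J$ lie in $[0,2\beta]$. They include $2\beta$ if $\beta>0$ and $P\ne0$.

These imply the theorem. By fact 1, $\mathcal H$ preserves $\ker\mathcal J$. Being self-adjoint, it also preserves $(\ker\mathcal J)^\perp$. On that complement, $\mathcal J$ conjugates $\mathcal H$ to the restriction of $\mathcal T$ to the range of $\mathcal J$. By fact 2, all other eigenvalues of $\mathcal T$ equal $\beta$. Fact 3 and $\mathcal H\succeq0$ then give the stated conclusions.

#### The case $\beta=0$

Put $Q_{ki}=B_kG^\top A_i$. By (7), $Q_{ii}=0$ for all $i$. Hence $Q_{ki}=W_{k-1:i}Q_{ii}=0$ whenever $k\ge i$. The equations $Q_{11}=0$ and $Q_{LL}=0$ give

$$G^\top P=0,\qquad PG^\top=0,\qquad G_\perp=G. \tag{10}$$

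Formula (8) becomes

$$\mathcal F[\Delta]=2\sum_{k<i}\operatorname{tr}(Q_{ki}\Delta_iW_{i-1:k+1}\Delta_k). \tag{11}$$

**Lemma B.1.** *If $k<i$ and $Q_{ki}\neq0$, then $W_{i-1:k+1}=B_iP^+A_k$.*

*Proof.* Write $W=W_{i-1:k+1}$. Suppose that $A_ka=0$ for a vector $a$. For any vector $c$, let $\Delta$ have $\Delta_k=ac^\top$ and all other layers zero. Then $\mathcal J\Delta=0$ and $\mathcal F[\Delta]=0$, so $\mathcal H[\Delta]=0$. Since $\mathcal H\succeq0$, this forces $\mathcal H\Delta=0$.

Pairing with a direction $\Delta'$ supported in layer $i$ gives $c^\top Q_{ki}\Delta_i'Wa=0$. As $c$ and $\Delta'_i$ are arbitrary and $Q_{ki}\ne0$, we get $Wa=0$. Thus $\ker A_k\subseteq\ker W$, so $W=\Phi A_k$ for some matrix $\Phi$.

Similarly, suppose that $a^\top B_i=0$. The direction $\Delta_i=ca^\top$ lies in $\ker\mathcal H$, and pairing it with layer $k$ gives $a^\top W=0$. So $W=B_i\Psi$ for some $\Psi$. It follows that

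$$B_i=WB_{k+1}=\Phi P,\qquad A_k=A_{i-1}W=P\Psi .$$

Therefore $B_iP^+A_k=\Phi PP^+P\Psi=\Phi A_k=W$. ∎

Substitute the lemma into (11), and add the terms with $k\ge i$, which are zero. With $E=\mathcal J\Delta$,

$$\mathcal F[\Delta]=2\sum_{k,i}\operatorname{tr}(G^\top A_i\Delta_iB_iP^+A_k\Delta_kB_k)=2\langle G,EP^+E\rangle=\mathcal C[E].$$

Hence $\mathcal H=\mathcal J^*(\ell''+\mathcal C)\mathcal J$, and facts 1–3 follow.

#### The case $\beta>0$

*Normal form.* Critical points are balanced, as is well known (see Lindsey and Menon, 2025). Indeed, (7) gives

$$-\beta W_{i+1}^\top W_{i+1}=A_i^\top GB_{i+1}^\top=-\beta W_iW_i^\top .$$

Take a compact SVD $W_1=U_1DU_0^\top$, with $D$ of order $p$. By induction, $U_{i+1}=W_{i+1}U_iD^{-1}$ has orthonormal columns and $W_{i+1}=U_{i+1}DU_i^\top$. The gradient equations for $i=L$ and $i=1$ then read $GU_0=-\beta U_LD^{2-L}$ and $U_L^\top G=-\beta D^{2-L}U_0^\top$. Complete each $U_i$ to an orthonormal basis. In these bases,

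$$W_i=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}-\beta D^{2-L}&0\\0&\Gamma\end{pmatrix},\qquad \Delta_i=\begin{pmatrix}\Theta_i&Y_i\\Z_i&N_i\end{pmatrix},$$

where $\Gamma$ represents $G_\perp$ and the last equation names the blocks of a direction. The blocks of $E=\mathcal J\Delta$ are

$$E_{11}=\sum_iD^{L-i}\Theta_iD^{i-1},\qquad E_{12}=D^{L-1}Y_1,\qquad E_{21}=Z_LD^{L-1},\qquad E_{22}=0. \tag{12}$$

The operator $\mathcal S$ takes values in the $11$ block, which lies in the range of $\mathcal J$. This proves fact 2.

*The identity $\mathcal J\mathcal H=\mathcal T\mathcal J$.* By (8), $\mathcal F=\mathcal F_1+\mathcal F_2+\mathcal F_3$, where

$$\begin{aligned}
\mathcal F_1[\Delta]&=-2\beta\sum_{k<i}\operatorname{tr}(D^{1-i+k}\Theta_iD^{i-k-1}\Theta_k),\\
\mathcal F_2[\Delta]&=2\langle\Gamma,Z_LD^{L-2}Y_1\rangle,\\
\mathcal F_3[\Delta]&=-2\beta\sum_{k=1}^{L-1}\operatorname{tr}(Y_{k+1}Z_k)+2\langle\Gamma,N_2N_1\rangle,
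\end{aligned}$$

and the last term of $\mathcal F_3$ is present only for $L=2$.

No block in $\mathcal F_3$ occurs in (12), so $\mathcal J\mathcal F_3=0$. Next, $\mathcal F_2[\Delta]=2\langle\Gamma,E_{21}D^{-L}E_{12}\rangle=\mathcal C[E]$, so $\mathcal J\mathcal F_2=\mathcal K\mathcal C\mathcal J$. Finally, $\mathcal F_1\Delta$ has only upper left blocks, and the $i$th one is

$$-\beta\sum_{k<i}D^{1-i+k}\Theta_k^\top D^{i-k-1}-\beta\sum_{k>i}D^{k-i-1}\Theta_k^\top D^{1-k+i}.$$

Multiply by $D^{L-i}$ on the left and $D^{i-1}$ on the right, and sum over $i$. Put $j=i-1$ in the first sum and $j=i$ in the second. For fixed $k$, the index $j$ then takes each value in $\{1,\dots,L-1\}$ once. Hence

$$(\mathcal J\mathcal F_1\Delta)_{11}=-\beta\sum_{j=1}^{L-1}D^{L-2j}\Big(\sum_kD^{k-1}\Theta_k^\top D^{L-k}\Big)D^{2j-L}=-\beta(\mathcal SE)_{11}.$$

So $\mathcal J\mathcal F=(\mathcal K\mathcal C-\beta\mathcal S)\mathcal J$. With (7), this proves fact 1.

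*The kernel of $\mathcal J$.* We differentiate the symmetries of the product, as in Kunin et al. (2021). For a hidden layer $k$ and $\xi\in\mathbb R^{d_k\times d_k}$, let $\Xi_\xi w$ have $\xi W_k$ in layer $k$, $-W_{k+1}\xi$ in layer $k+1$, and zero elsewhere. Then $\Xi_\xi$ is linear, $\Xi_\xi^*=\Xi_{\xi^\top}$, and $\mathcal J\Xi_\xi w=0$.

With $G$ held fixed, the function $f(w')=\langle G,W'_{L:1}\rangle$ satisfies $\langle\nabla f(w'),\Xi_\xi w'\rangle=0$ for all $w'$. Differentiate at $w$, where $\nabla f(w)=-\beta w$. This gives $\mathcal F\,\Xi_\xi w=\beta\,\Xi_{\xi^\top}w$, and so

$$\mathcal H\,\Xi_\xi w=\beta\,\Xi_{\xi+\xi^\top}w.$$

Thus antisymmetric $\xi$ give the eigenvalue $0$, and symmetric $\xi$ give $2\beta$.

Choose one matrix $\xi^k$ per hidden layer, each with zero $22$ block, and add the resulting directions. With $\xi^0=\xi^L=0$, the sum has

$$\Theta_i=\xi^i_{11}D-D\xi_{11}^{i-1},\qquad Z_i=\xi^i_{21}D,\qquad Y_i=-D\xi_{12}^{i-1},\qquad N_i=0.$$

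This parametrization is injective. By (12) and a dimension count, it covers the part of $\ker\mathcal J$ on which all $N_i$ vanish. On that part, the eigenvalues are $0$ and $2\beta$, with respective multiplicities

$$\sum_{k=1}^{L-1}\Big(\frac{p(p-1)}2+p(d_k-p)\Big)\qquad\text{and}\qquad\sum_{k=1}^{L-1}\Big(\frac{p(p+1)}2+p(d_k-p)\Big).$$

The rest of $\ker\mathcal J$ consists of the blocks $N_i$. If $L\ge3$, then $\mathcal H$ acts on them as $\beta\mathcal I$. If $L=2$, it acts as $d_1-p$ copies of $\left(\begin{smallmatrix}\beta I&\Gamma\\\Gamma^\top&\beta I\end{smallmatrix}\right)$, whose eigenvalues are $\beta\pm\sigma_j(\Gamma)$ and possibly $\beta$. Since $\mathcal H\succeq0$, those that occur lie in $[0,2\beta]$. This proves fact 3. ∎

### B.2 Proof of Theorem 3.3

If $\operatorname{rank}M\le r$, then $R=0$ and Corollary 3.2 gives (1). Assume from now on that $\operatorname{rank}M>r$. Then $P$ has rank $r$ at every global minimizer, and $\mathcal T/2=\mathcal K(\mathcal I+\mathcal C/2)$.

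*Sufficiency.* Let $d_1=d_{L-1}=r$. Then $A_i$ has the column space of $P$ for $i<L$, and $B_i$ has the row space of $P$ for $i>1$. Split $E$ into four blocks according to these spaces and their orthogonal complements. The operator $\mathcal K$ preserves each block.

Put $\alpha=\sigma_1(A_1)^2$ and $\alpha'=\sigma_1(B_L)^2$. Then $\mathcal K$ is at most $\alpha$ on block $12$, at most $\alpha'$ on block $21$, and zero on block $22$. On block $11$ its top eigenvalue is at least $\alpha+\alpha'$. To see this, test it on $uv^\top$, where $u$ and $v$ are top unit eigenvectors of $A_1A_1^\top$ and $B_L^\top B_L$.

The operator $\mathcal C$ vanishes on blocks $11$ and $22$, exchanges the other two, and satisfies $|\mathcal C[E]|\le4\rho\|E_{12}\|\|E_{21}\|$. So for $E$ supported on the off-diagonal blocks,

$$(\mathcal I+\mathcal C/2)[\mathcal K^{1/2}E]\le\big(\sqrt\alpha\,\|E_{12}\|+\sqrt{\alpha'}\,\|E_{21}\|\big)^2\le(\alpha+\alpha')\|E\|^2.$$

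Hence both $\mathcal T/2$ and $\mathcal K$ attain their top eigenvalue on block $11$, where they coincide.

*Necessity.* After transposing the network if needed, suppose that $d_1>r$. Another hidden layer has width $r$, so $L\ge3$. Choose bases in which $M$ is diagonal with nonincreasing nonnegative entries, and put $s_a=\sigma_a(M)^{1/L}$. Let each layer be $\operatorname{diag}(s_1,\dots,s_r)$ padded with zeros. Then change the $(r+1,r+1)$ entry of $W_1$ to $t$. The product is unchanged, so this point is a global minimizer.

The operator $\mathcal K$ is diagonal in the matrix units $e_{ab}$, with eigenvalues $\kappa_{ab}$. The only ones that depend on $t$ are

$$\kappa_{a,r+1}=s_a^{2L-2}+t^2s_a^{2L-4},\qquad a\le r.$$

For large $t$, the largest eigenvalue is $\kappa=\kappa_{1,r+1}$. Put $\kappa'=\kappa_{r+1,1}=s_1^{2L-2}$. The span of $e_{1,r+1}$ and $e_{r+1,1}$ is invariant under $\mathcal T/2$, which acts there by

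$$\begin{pmatrix}\kappa&-\gamma\kappa\\-\gamma\kappa'&\kappa'\end{pmatrix}.$$

The characteristic polynomial of this matrix takes the value $-\gamma^2\kappa\kappa'<0$ at $\kappa$. So it has a root above $\kappa$, and the sharpness exceeds (1). ∎

### B.3 Proof of Theorem 3.4

*Part (a).* Let $b$ be the largest index with $G^\top A_b=0$. It exists because $G^\top A_1=0$. For $i\le b$ we have $G^\top A_i=0$, and hence $Q_{ki}=0$.

If $k<i$ and $Q_{ki}\ne0$, Lemma B.1 gives $A_k=A_{i-1}B_iP^+A_k=PP^+A_k$. Then $G^\top A_k=0$ by (10), so $k\le b$. Thus (11) contains only terms with $k\le b<i$.

Split the parameters into the layers up to $b$ and the layers after $b$. We have shown that $\mathcal H$ and $\mathcal J^*\ell''\mathcal J$ have the same two diagonal blocks. Let $h_1,h_2$ be the top eigenvalues of these blocks, with the value zero for an empty block. Both operators are positive semidefinite, so their top eigenvalues lie between $\max\{h_1,h_2\}$ and $h_1+h_2$. This proves (a).

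*Part (b).* If $\rho=0$, then $G=0$ and the two sharpness values agree. Otherwise use the notation of Lemma A.1. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column and row spaces of $\hat Y$. Put

$$x_0=\Pi x,\qquad x_1=x-x_0,\qquad y_0=y\Pi',\qquad y_1=y-y_0,$$

$$m=\|x\|^2+\|y\|^2,\qquad g=2\langle x,y\rangle=2\langle x_0,y_0\rangle,\qquad e=2\langle R,x_1\hat Y^+y_1\rangle.$$

The Gauss–Newton form at $\Delta$ is $2(m+g)$, and $\mathcal H[\Delta]=2(m+g-e)$. Moreover,

$$|e|\le2\rho\|x_1\|\|y_1\|\le\rho\,(m-\|x_0\|^2-\|y_0\|^2)\le\rho\,(m-|g|). \tag{13}$$

Hence $m+g-e\le(1+\rho)(m+g)$, which is the upper bound.

For the lower bound, choose a unit direction with $2(m+g)=\lambda_{\rm GN}$. Negating its layers up to $b$ changes the signs of $g$ and $e$ and preserves $m$. So $\lambda_{\max}(\mathcal H)\ge2(m+|g-e|)$. By (13), $(1+\rho)g\le g-e+\rho m$. Therefore

$$(1+\rho)(m+g)\le(1+2\rho)m+(g-e)\le(1+2\rho)(m+|g-e|),$$

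which is the lower bound.

*Optimality.* Let $L\ge4$, and take widths $(2,2,1,\dots,1,2,2)$. For $q=(\cos\theta,\sin\theta)^\top$, put

$$W_L=W_1^\top=[\,e_1,\ tq\,],\qquad W_{L-1}=W_2^\top=e_1,$$

and let any remaining layers equal $1$. Then $P=e_1e_1^\top$ for all $t$. As $t\to\infty$,

$$t^{-2}\mathcal K\to\mathcal J_\infty\mathcal J_\infty^*,\qquad\text{where}\quad \mathcal J_\infty(a,c)=a\,qe_1^\top+c\,e_1q^\top\quad(a,c\in\mathbb R).$$

The operators $\ell''$ and $\mathcal C$ do not depend on $t$. Suppose that these points are minimizers. By Theorem 3.1 and continuity of eigenvalues, $\lambda_{\max}(\mathcal H)/\lambda_{\rm GN}$ then tends to the ratio of the top eigenvalues of $\mathcal J_\infty^*(\ell''+\mathcal C)\mathcal J_\infty$ and $\mathcal J_\infty^*\ell''\mathcal J_\infty$.

For $\ell(P)=\|\operatorname{diag}(1,\rho)-P\|^2$, the points are global minimizers, and these two forms are

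$$2(a^2+c^2)+4ac(\cos^2\theta-\rho\sin^2\theta)\qquad\text{and}\qquad 2(a^2+c^2)+4ac\cos^2\theta.$$

The limiting ratio is $(1+|\cos^2\theta-\rho\sin^2\theta|)/(1+\cos^2\theta)$. It equals $1+\rho$ at $\theta=\pi/2$, and $(1+\rho)/(1+2\rho)$ at $\cos^2\theta=\rho/(1+\rho)$. Taking $\rho=1$ also gives the constant $2$ in (a).

For the constant $1/2$, take $\theta=\pi/2$ and the convex loss

$$\ell(P)=(P_{11}-1)^2+(P_{12}+P_{21})^2+(P_{22}-1)^2.$$

When $\det P=0$, it equals $1+P_{12}^2+P_{21}^2+(P_{11}+P_{22}-1)^2$. So the points above are again global minimizers. The two forms are now $2(a^2+c^2)$ and $2(a+c)^2$, with top eigenvalues $2$ and $4$. ∎

### B.4 Proof of Theorem 3.5

The sharpness is twice the largest root of $\chi(w,\lambda)=\det(\lambda\mathcal I-\mathcal K)$. This polynomial has integer coefficients and is monic of degree $n$ in $\lambda$.

We use Hilbert's irreducibility theorem in the following form (S. D. Cohen, 1981). If a monic separable polynomial in $\mathbb Z[w][\lambda]$ has Galois group $\mathfrak G$ over $\mathbb Q(w)$, then the proportion of integer points $w$ with entries in $[-h,h]$ at which it has Galois group $\mathfrak G$ over $\mathbb Q$ tends to $1$.

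For (a), it therefore suffices to show that $\mathfrak G=S_n$. Analytic continuation of the roots along a loop of complex weights, avoiding multiple roots, induces an element of $\mathfrak G$. We construct loops that induce transpositions.

*The base point.* Take real rectangular diagonal layers. Then $\mathcal K$ is diagonal in the matrix units, with eigenvalues

$$\kappa_{ac}=x_{ac}+(B_L^\top B_L)_{cc},\qquad x_{ac}=\sum_{i<L}(A_iA_i^\top)_{aa}(B_i^\top B_i)_{cc}.$$

We require that the $\kappa_{ac}$ be distinct, and that $x_{ab}x_{a'c}\ne x_{a'b}x_{ac}$ whenever $a\ne a'$ and $b\ne c$.

Each requirement excludes only the zero set of a nonzero polynomial. To check this, give $W_3,\dots,W_L$ unit diagonals, and let $\omega_c$ and $\omega'_c$ be the squared diagonal entries of $W_1$ and $W_2$. Then the polynomials

$$\kappa_{ac}=\omega'_a+\omega_c+(L-2)\omega_c\omega'_c$$

are distinct. With $h_c=\omega_c+(L-3)\omega_c\omega'_c$, we also have

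$$x_{ab}x_{a'c}-x_{a'b}x_{ac}=(\omega'_a-\omega'_{a'})(h_c-h_b)\not\equiv0.$$

Fix diagonal weights that meet these requirements and the analogous ones for the transposed network. Choose their diagonal entries so close to $1$ that all ratios $x_{ac}/x_{a'c}$, and their transposed analogues, lie in $(0,4)$.

*The loops.* Fix $a\ne a'$ and $b$. For $z\in\mathbb C$, replace $W_L$ by $(I+ze_{aa'})W_L$. The operator $\mathcal K$ still acts on each column separately. In column $c$, only the block indexed by $a,a'$ depends on $z$. Up to a constant multiple of the identity, this block is

$$\begin{pmatrix}x_{ac}+z^2x_{a'c}&zx_{a'c}\\zx_{a'c}&x_{a'c}\end{pmatrix}.$$

With $q_c=x_{ac}/x_{a'c}$, its characteristic polynomial has discriminant

$$x_{a'c}^2\big(z^2+(1+\sqrt{q_c})^2\big)\big(z^2+(1-\sqrt{q_c})^2\big).$$

The $q_c$ are distinct and lie in $(0,4)$. Hence $z_0=\mathrm i(1+\sqrt{q_b})$ is a simple zero for $c=b$ and is not a zero for any other $c$.

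The roots of $\chi$ are distinct at $z=0$, so they collide for only finitely many $z$. Avoiding these values, travel from $0$ to a point near $z_0$, circle $z_0$ once, and return along the same path. This loop exchanges $\kappa_{ab}$ and $\kappa_{a'b}$ and fixes every other root.

The transposed argument exchanges $\kappa_{ab}$ and $\kappa_{ab'}$ for any $b'\ne b$. These transpositions connect all index pairs, so they generate $S_n$. This proves (a).

*Part (b).* A computation of the stated kind takes place in a finite tower of fields over $\mathbb Q$. Each step is the splitting field of a binomial $\lambda^k-c$ or of a polynomial of degree less than $n$. Its Galois group is thus solvable or has order at most $(n-1)!$.

At each step, the Galois group of $\chi(w,\cdot)$ is replaced by a normal subgroup, and the quotient is a quotient of the group of that step. For $n\ge5$, a normal subgroup of $S_n$ or of the alternating group is either trivial or contains the alternating group. The trivial case cannot occur, because the quotient would be nonsolvable and of order at least $n!/2>(n-1)!$. So $\chi(w,\cdot)$ stays irreducible throughout the tower and has no root in it. ∎

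## C Proof of Theorem 4.1

The case $\gamma=0$ is Theorem 1 of Fang et al. (2026), so assume $\gamma>0$.

*Lower bound.* We use the layer gains, as do Marion and Chizat (2024) and Fang et al. (2026), in a direction where the residual term of (9) vanishes. Let $v$ attain the maximum in (5). Put $z_i=W_{i-1:1}Xv$ for $1\le i\le L+1$. Since $z_{L+1}=\hat Yv\ne0$, all $z_i$ are nonzero. Put $g_i=\|z_i\|/\|z_{i+1}\|$ and

$$\Delta_i=z_{i+1}z_i^\top/\|z_{i+1}\|^2 .$$

Then $\|\Delta\|^2=\sum_ig_i^2$. Since $A_iz_{i+1}=\hat Yv$, we have $R^\top F=0$ and $Fv=(\sum_ig_i^2)\hat Yv$. By (9) and the AM–GM inequality,

$$\lambda_{\max}(\mathcal H)\ge\frac{2\|Fv\|^2}{\|\Delta\|^2}=2\|\hat Yv\|^2\sum_ig_i^2\ge2L\|\hat Yv\|^2\Big(\frac{\|Xv\|}{\|\hat Yv\|}\Big)^{2/L}=\Lambda_0.$$

*Upper bound.* We modify the minimizer of Fang et al. (2026) by giving the last layer its own scale. Write $\hat Y=OZ$ with $O^\top O=I_r$. For positive numbers $\alpha_i$ with product $1$, take

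$$W_1=\alpha_1^{-1/2}ZX^{-1},\qquad W_i=\alpha_i^{-1/2}I_r\quad(1<i<L),\qquad W_L=\alpha_L^{-1/2}O,$$

padded with zeros. Given $z\in(0,1)$ and $\alpha>0$, choose $\alpha_L=z\alpha$ and $\alpha_i=(1-z)\alpha/(L-2)$ for $1<i<L$. This determines $\alpha_1$, and $\sum_{i\ge2}\alpha_i\le\alpha$.

For a direction $\Delta$, let $\Delta'_i$ be the part of $\Delta_i$ outside the padding. Define the matrices

$$a=\Delta_1',\qquad b=\alpha^{-1/2}\Big(\sum_{1<i<L}\sqrt{\alpha_i}\,\Delta_i'+\sqrt{\alpha_L}\,O^\top\Delta_L'\Big),\qquad c=(I-OO^\top)\Delta_L'.$$

By Cauchy–Schwarz, $\|a\|^2+\|b\|^2+\|c\|^2\le\|\Delta\|^2$. Also

$$F=O(\sqrt{\alpha_1}\,aX+\sqrt\alpha\,bZ)+\sqrt{z\alpha}\,cZ.$$

Since $R^\top O=0$, $ZR^\top=0$ and $Z\hat Y^+=O^\top$, we have $\langle R,F\hat Y^+F\rangle=\sqrt{z\alpha\alpha_1}\,\langle R,caX\rangle$. So (9) gives

$$\tfrac12\mathcal H[\Delta]\le\|\sqrt{\alpha_1}\,aX+\sqrt\alpha\,bZ\|^2+z\alpha\mu_1^2\|c\|^2+2\gamma\mu_1\sqrt{z\alpha\alpha_1}\,\|c\|\,\|aX\|.$$

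Put $\varepsilon=\gamma^2z/(1-z)$ and $u=(1+\varepsilon)\alpha_1$. By AM–GM, the last term is at most $\varepsilon\alpha_1\|aX\|^2+(1-z)\alpha\mu_1^2\|c\|^2$. Since $\alpha_1\le u$, it follows that

$$\begin{aligned}\tfrac12\mathcal H[\Delta]&\le\max_\pm\|\sqrt u\,aX\pm\sqrt\alpha\,bZ\|^2+\alpha\mu_1^2\|c\|^2\\&\le\lambda_{\max}(uX^2+\alpha\hat Y^\top\hat Y)\,\|\Delta\|^2 .\end{aligned} \tag{14}$$

Let $k(z)^L$ denote the expression under the infimum in (6). The condition $\prod_i\alpha_i=1$ is equivalent to $u\alpha^{L-1}=(L-1)^{L-1}k(z)^L$. If $u_*$ attains the minimum in (5), we may therefore take

$$u=k(z)u_*,\qquad \alpha=k(z)(L-1)u_*^{-1/(L-1)}.$$

Then (14) bounds the sharpness by $k(z)\Lambda_0$. Taking the infimum over $z$ proves the upper bound.

*Optimality.* The proof of Corollary 4.2 shows that the lower bound is attained when $X=I$. For the upper bound, take widths $(2,1,\dots,1,2)$ and

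$$X=\operatorname{diag}(\delta,1),\qquad MX=\operatorname{diag}(1,\gamma),\qquad \hat Y=e_1e_1^\top .$$

By (5), $\Lambda_0\to2(L-1)^{1-1/L}$ as $\delta\to0$.

Every point with $PX=\hat Y$ has $W_1=(w_1/\delta,\,0)$, scalar middle layers $w_i$, and $W_L=w_Le_1$, where $\prod_iw_i=1$. Put $\alpha_i=w_i^{-2}$ and $\lambda=\lambda_{\max}(\mathcal H)/2$. By (9),

$$\tfrac12\mathcal H[\Delta]=F_{11}^2+F_{12}^2+F_{21}^2-2\gamma F_{12}F_{21}.$$

Varying $w_2,\dots,w_L$ gives $\lambda\ge\sum_{i\ge2}\alpha_i$. Varying the second entries of $W_1$ and $W_L$ gives $\lambda>\max\{\alpha_1,\alpha_L\}$ and $(\lambda-\alpha_1)(\lambda-\alpha_L)\ge\gamma^2\alpha_1\alpha_L$. With $z=\alpha_L/\lambda\in(0,1)$, these inequalities imply

$$\alpha_1\alpha_L\le\lambda^2\Big(\frac1z+\frac{\gamma^2}{1-z}\Big)^{-1},\qquad \prod_{1<i<L}\alpha_i\le\frac{\lambda^{L-2}(1-z)^{L-2}}{(L-2)^{L-2}}.$$

The product of the left sides is $1$. Hence $\lambda\ge(L-1)^{1-1/L}c_L(\gamma)$ at every such point. Therefore $\Lambda_{\min}/\Lambda_0\to c_L(\gamma)$ as $\delta\to0$. ∎
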